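# Higher-Order Convexity in Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k\ge3$, let $\mathrm{ES}_k(n)$ be the number of data points needed to guarantee $n$ points whose $k$-th divided differences all have one sign. We prove that $\log\log \mathrm{ES}_k(n)$ has order $n^{\lfloor (k+2)/4\rfloor}$, up to a factor $\log n$. We find the exact order when $k\ge8$ and $k\equiv0,1\pmod 4$.

## 1. Introduction

Given nodes $x_1<\dots<x_N$ and data $f(x_1),\dots,f(x_N)$, consider the problem

$$\text{(1.1)}\qquad \min\{\|s^{(k)}\|_p:\ s(x_i)=f(x_i),\ i=1,\dots,N,\ \ s^{(k)}\ge0\},\qquad 1<p<\infty .$$

Micchelli, Smith, Swetits, and Ward [12] characterized its solution, assuming that the constraints can be met. That assumption requires the data to be $k$-convex, meaning that their $k$-th divided differences are nonnegative. We ask how much of an arbitrary data set has this property, or the opposite one.

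Call a set of nodes *homogeneous* if the $k$-th divided differences of $f$ on it are all nonnegative or all nonpositive. Let $\mathrm{ES}_k(n)$ be the least $N$ such that all data on $N$ nodes have a homogeneous subset of size $n$.

**Theorem 1.1.** *Let $k\ge3$ and $t=\lfloor (k+2)/4\rfloor$. There are $c,C>0$, depending only on $k$, such that for all large $n$*

$$\text{(1.2)}\qquad c\,n^{t}\le \log\log \mathrm{ES}_k(n)\le C\,n^{t}\log n .$$

*If $k\ge8$ and $k\equiv0$ or $1\pmod4$, the lower bound can be replaced by $c\,n^t\log n$.*

Section 2 treats rapidly growing nodes. In Section 3 we reduce general data to a sequence of polynomial pieces, and in Section 4 we deduce the upper bound. Section 5 gives the examples for the lower bound, and Section 6 returns to (1.1).

The question has the following history. The cases $k=1,2$ are the two classical theorems of Erdős and Szekeres [10]. Eliáš and Matoušek [7] introduced $\mathrm{ES}_k$, bounded it by an exponential tower of height $k$, and proved $\mathrm{ES}_3(n)=2^{2^{\Theta(n)}}$. They left the growth for $k\ge4$ as an open problem, remarking that the tower might be the true order. Towers of growing height are indeed correct for a combinatorial relaxation of the problem [3], and for order types in growing dimension [8]. See [5] for recent related work. We know of no published improvement of the tower height for any $k\ge4$. Theorem 1.1 shows that two exponentials always suffice, and it identifies the power of $n$ for every $k$.

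Several of our tools are borrowed. The nested sets of Section 3 follow Erdős and Rado [9]. Bukh and Matoušek [4] used rapidly growing subsequences to make a single monomial dominate. Our examples develop the cluster-plus-parabola construction of [7], and the recursion that organizes them resembles the one for interval chains in [1].

The denominator $4$ has a simple source. Suppose that the nodes grow rapidly and that $f$ jumps by $cx^p$ after the first $p+1$ of them. The $k$-th divided difference then has the sign of $(-1)^{k-1-p}c$. Reflection in the origin multiplies $c$ by $(-1)^p$. Thus jumps in two consecutive powers produce equal signs on one of the two sides of the origin. If both sides are available, each factor $n$ in (1.2) can pay for the two lowest and the two highest powers at once.

## 2. Divided Differences at Lacunary Nodes

Throughout, "polynomial" means polynomial of degree less than $k$, and
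$$E(S):=\min_P\max_S|f-P| .$$
Homogeneity need only be checked on consecutive nodes. It is preserved by affine changes of variable and by subtraction of a polynomial. For positive nodes it is also preserved by $f(x)\mapsto x^{k-1}f(1/x)$.

Fix a large $R=R(k)$, and then a large $K=K(k)\ge R$. In Sections 2–4, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, and not on $R$ or $K$. Constants denoted by $C$ may depend on all three.

Positive nodes are *lacunary* if consecutive ratios are at least $R$. For such nodes

$$\text{(2.1)}\qquad f[x_0,\dots,x_k]=\sum_i(-1)^{k-i}\lambda_if(x_i),\qquad \lambda_i\asymp (x_i^{\,i}\,x_{i+1}\cdots x_k)^{-1}.$$

**Lemma 2.1.** *Let $x_0,\dots,x_k$ be distinct nodes ordered by modulus, with $|x_{p+1}|\ge R|x_p|$. Let $0\le m<k$, and let $g$ vanish at $x_0,\dots,x_p$ and equal $x^m$ at the other nodes. Put $x_*=x_{p+1}$ if $m\le p$, and $x_*=x_p$ otherwise. Then*
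$$|g[x_0,\dots,x_k]|\lesssim |x_*|^{m-p}/|x_{p+1}\cdots x_k| .$$
*If $m\le p$ and $x_{p+1},\dots,x_k>0$, this is the exact order of magnitude, and the sign is $(-1)^{k-1-p}$.*

**Proof.** Subtract $x^m$ from $g$. The divided difference becomes that of $-x^m/\prod_{i>p}(x-x_i)$ at $x_0,\dots,x_p$. Expansion in powers of $x$ gives
$$\frac{(-1)^{k-1-p}}{x_{p+1}\cdots x_k}\sum_{j\ge\max(0,p-m)}\mathsf h_j(x_{p+1}^{-1},\dots,x_k^{-1})\,\mathsf h_{m+j-p}(x_0,\dots,x_p),$$
where $\mathsf h_j$ is the complete symmetric polynomial. The first term has the stated properties. The rest contribute $O(1/R)$ times the stated bound. ■

A sequence $z_0<z_1<\cdots$ is *expanding* if $z_{i+1}-z_i\ge K(z_i-z_0)$ for all $i$. Its mirror image is *contracting*. A sequence of either kind is *geometric*. Subsequences inherit these properties.

**Lemma 2.2.** (i) *Any $\binom{a+b}{a}$ reals contain an expanding sequence of length at least $a/C$ or a contracting sequence of length at least $b/C$.*

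(ii) *Let $s\ge2$. If a set of at least $CHs$ reals contains no geometric sequence of length $H$, then some $s$ consecutive elements span an interval $I$ such that the set has elements on both sides of $I$ at distance at least $K|I|$.*

**Proof.** A sequence with $z_{i+1}-z_0\ge(1+1/K)(z_i-z_0)$ becomes expanding when we keep every $C$-th term. So in (i) we may replace $K$ by $1$ and seek lengths $a$ and $b$. Bisect the convex hull. Either the left half has $\binom{a+b-1}{a-1}$ elements or the right half has $\binom{a+b-1}{a}$. An expanding sequence in the left half is extended by the largest element, and symmetrically on the right. Induction proves (i).

For (ii), let $z_0<\dots<z_q$ consist of every $(s-1)$-st element. If the conclusion fails, then $K(z_{i+1}-z_i)>\min(z_i-z_0,\,z_q-z_{i+1})$ for all $i$. The minimum is the first entry for an initial range of $i$, and the second entry thereafter. Thinning the longer range gives a geometric sequence of length $H$. ■

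**Lemma 2.3.** *Suppose $f(x_j)=P(x_j)+\ell_jx_j^m$ at $n^2$ lacunary nodes, where $0\le m<k$. Suppose there are $\eta_j>0$ with*
$$\max(\eta_i,\eta_j)\le|\ell_i-\ell_j|\le \min(\eta_i,\eta_j)\,\frac{x_j}{Rx_i}\qquad(i<j).$$
*Then some $n$ nodes are homogeneous.*

**Proof.** Keep $n$ nodes on which $\ell_j$ is monotone. On any $k+1$ of them, write $f$ as a polynomial plus $k$ steps of the kind in Lemma 2.1. By hypothesis, the bounds for these steps decrease by a factor at least $R$ each time $p$ moves away from $m$. Hence the step $p=m$ determines the sign. ■

**Lemma 2.4.** *Fix $c_0>0$. Let $x_1<\dots<x_H<1$, followed by $1$, be lacunary with contracting logarithms. Suppose that $|f|\le1$ on these $H$ nodes and that $|f[\sigma]|\max\sigma\ge c_0$ for every $(k+1)$-subset $\sigma$ of them. If $H\ge n^C$, where $C$ also depends on $c_0$, then some $n$ nodes are homogeneous.*

**Proof.** Suppose not. By discarding boundedly many nodes we can make all the rest smaller than any prescribed constant. Put $\theta=1/(k+1)$. We claim that for $m=0,\dots,k$ some polynomial $P$ satisfies $|f-P|\le x^{m(1-\theta)}$ on a fraction $n^{-2m}$ of the nodes.

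This is clear for $m=0$. Given it for $m<k$, set
$$\ell_j=(f-P)(x_j)/x_j^m,\qquad \eta_j=x_j^{1-(m+1)\theta}.$$
For $i<j$ we have $x_i\le x_j^K$, and so
$$|\ell_i-\ell_j|\le2x_i^{-m\theta}\le\eta_ix_j/(Rx_i).$$
By Lemma 2.3, no $n^2$ of the intervals $[\ell_j-\eta_j,\ell_j+\eta_j]$ are pairwise disjoint. Therefore a fraction $n^{-2}$ of them share a point $a$. Replacing $P$ by $P+ax^m$ proves the claim for $m+1$.

For $m=k$, formula (2.1) gives $|f[\sigma]|\max\sigma\lesssim(\max\sigma)^\theta$, which is a contradiction. ■

**Proposition 2.5.** *There is $H=n^{Cn}$ such that any $H$ lacunary nodes with geometric logarithms contain $n$ homogeneous nodes. So do any $e^H$ lacunary nodes.*

**Proof.** The second statement follows from the first and Lemma 2.2(i), after increasing $C$. For the first, inversion allows us to assume that the logarithms are contracting.

Scale the largest node to $1$, and let $S$ consist of the others. If $E(S)=0$, then $S$ is homogeneous. Otherwise normalize so that $\max_S|f|=E(S)=1$. Fix a small $c_0=c_0(k)$ and cut $S$ into $n^C$ consecutive parts of nearly equal size. From left to right, try to pick in each part a node $x$ with $x|f[\tau,x]|\ge c_0$ for all $k$-subsets $\tau$ of the earlier picks. If this succeeds, Lemma 2.4 applies.

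If it fails, a single $\tau$ excludes a set $B$ of at least $|S|n^{-C'}$ nodes. The polynomial $P$ interpolating $f$ on $\tau$ satisfies $|f-P|\le c_0x^{k-1}$ on $B$. Since $E(S)=1$, some $w\in S$ has $|(f-P)(w)|\ge1$. Let $B'$ be a half of $B$ lying on one side of $w$. By (2.1), the term at $w$ dominates $(f-P)[w,\sigma]$ for every $k$-subset $\sigma$ of $B'$. Thus the sign of $f[w,\sigma]$ does not depend on $\sigma$.

Record $w$ and this sign, and repeat the argument inside $B'$. After $2n$ steps, $n$ recorded nodes have the same sign, and they are homogeneous. ■

## 3. Reduction to Polynomial Pieces

We use the following theorem of Alon, Pach, Pinchasi, Radoičić, and Sharir [2].

> *Consider a relation on pairs of points of $\mathbb R^d$, defined by a bounded number of polynomial inequalities of bounded degree. Every sequence of $L$ points has a subsequence of length at least $L^c$ on which the relation holds for all pairs $i<j$ or for none. Here $c>0$ depends only on $d$ and on these bounds.*

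We call a bounded number of applications of this theorem *thinning*.

**Proposition 3.1.** *Let $L\ge n$. Suppose $f$ is given on $N$ nodes, has no homogeneous subset of size $n$, and $\log\log N\ge C(n\log n+\log L)$. After a translation and subtraction of a polynomial, there are a nonempty set $\mathcal M\subset\{1,\dots,k-1\}$ and, for $j=1,\dots,L$, nodes $x_j>0>x_j'$, numbers $e_j>0$, and polynomials $P_j=\sum_m a_{j,m}x^m$ with the following properties. Write $d_m(i,j)=|a_{i,m}-a_{j,m}|$, and let $\xi_j$ denote either $x_j$ or $|x_j'|$.*

(a) *The sequences $x_j$ and $|x_j'|$ are lacunary, and $|f-P_j|\le e_j$ at $x_i,x_i'$ for $i\le j$.*

(b) *If $m\notin\mathcal M$, then $|a_{j,m}|\xi_j^m\le e_j$. If $m\in\mathcal M$, then $a_{j,m}$ is monotone in $j$, and $d_m(i,j)\xi_j^m\ge Re_j$ for $i\ne j$.*

(c) *If $i<j$, then $d_0(i,j)\le2e_j$ and $d_{m+1}(i,j)\,\xi_i\le(k/R)\,d_m(i,j)$.*

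(d) *Let $m,m'\in\mathcal M$, $i\ne j$, $i'\ne j'$, and let $\nu_l$ be integers with $0<\sum|\nu_l|\le2k$. Then*
$$\frac{d_m(i,j)}{d_{m'}(i',j')}\prod_l x_l^{\nu_l}$$
*lies outside $[1/R,R]$. It stays on the same side of this interval when every $x_l$ is replaced by $|x_l'|$.*

**Proof.** Take $H$ from Proposition 2.5, and let $M=(HL)^C$.

*Step 1: nested sets.* Starting from the set of all nodes, we construct $S_M\supset\dots\supset S_0$. Write $r_d=\operatorname{diam}S_d$ and $\varepsilon_d=E(S_d)$, and let $Q_d$ be the best approximation to $f$ on $S_d$.

Given $S_d$, form a set $F$ of $O(M)$ reals consisting of:

- a median of $S_d$;
- $k+1$ nodes of $S_d$ on which the best approximation error is $\varepsilon_d$;
- the real parts of the zeros of all nonzero derivatives, including order zero, of $Q_{d'}-Q_d$ for $d'>d$.

Among the subsets of $S_d$ of size $\lceil|S_d|/M\rceil$, choose one with least $E$. Keep its largest part within a component of $\mathbb R\setminus F$. By Proposition 2.5, this part has no geometric sequence of length $e^H+1$. Lemma 2.2(ii) therefore gives a subset $S_{d-1}$ of size at least $|S_d|/(CM^2e^H)$, flanked on both sides, within that part, by nodes at distance at least $Rr_{d-1}$.

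The assumption on $N$ ensures $|S_0|\ge n$, and hence $\varepsilon_0>0$. Place the origin at a node of $S_0$, and put $A_d=\{x\in S_d:|x|\ge Rr_{d-1}\}$. This set has nodes of both signs and contains at least half of $S_d$. Moreover:

(3.1) For every polynomial $P$, $\max_{A_d}|f-P|\ge\varepsilon_d$.

(3.2) Given fewer than $M/2$ polynomials, some node of $A_d$ satisfies $|f-P|\ge\varepsilon_{d-1}$ for each of them.

(3.3) If $d<d'$ and $Q_{d'}-Q_d=\sum c_mx^m$, then $|c_0|\le2\varepsilon_{d'}$ and $|c_{m+1}|r_{d-1}\le(k/R)|c_m|$.

Indeed, $A_d$ contains the $k+1$ nodes placed in $F$, which gives (3.1). By the minimality of $E$, each polynomial violates (3.2) at no more than $|S_d|/M$ nodes. For (3.3), take logarithmic derivatives at $0$, noting that all the relevant zeros have modulus at least $Rr_{d-1}$.

*Step 2: narrow groups.* Put $u_d=\log r_d$. These numbers contain no geometric sequence of length $2H+2$. Otherwise, positive nodes chosen from every second corresponding $A_d$ would contradict Proposition 2.5.

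Apply Lemma 2.2(ii) with $s=2$ in successive runs of $CH$ levels. This gives $M/(CH)$ *marked* levels $d$ whose intervals $[u_{d-1},u_d]$, of lengths $v_d\ge\log R$, have mutual distances at least $K(v_d+v_{d'})$. Thin the marked levels so that $\varepsilon_d/r_d^{m+1/2}$ is monotone for each $m=0,\dots,k-1$.

Now apply Lemma 2.2(ii) in runs of marked levels. We obtain $L_1=L^{C}$ groups, each of $s=L_1^{C}$ marked levels. The intervals belonging to group $j$ span an interval of length $w_j$, and two such spans have distance at least $K(w_i+w_j)/4$. Let $d(j)$ be the top level of group $j$, and put
$$P_j=Q_{d(j)},\qquad X_j=r_{d(j)},\qquad \rho_j=Re^{kw_j}.$$

For $0\le m<k$ and $0\le l\le k+1$, consider the intervals with centers $a_{j,m}$ and radii $\varepsilon_{d(j)}\rho_j^lX_j^{-m}$. Thin the groups so that each sequence $a_{j,m}$ is monotone, and so that for each $m,l$ these intervals are pairwise disjoint or pairwise intersecting. The set of $m$ for which they are disjoint decreases with $l$. So it is the same set $\mathcal M$ for some $l$ and $l+1$. Put $e_j=\varepsilon_{d(j)}\rho_j^l$.

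For $m\notin\mathcal M$ the intervals at index $l$ have a common point, which we move to $0$ by subtracting a multiple of $x^m$. This gives (b) for all nodes in the sets $A_d$ of group $j$. Also $0\notin\mathcal M$, since every interval with $m=0$ contains $f(0)$.

*Step 3: $\mathcal M$ is not empty.* If it were empty, then $|f|\lesssim e_j$ on $A_{d(j)}$.

Suppose first that $\varepsilon_d/r_d^{k-1/2}$ is nondecreasing on the marked levels. By (3.1), choose $y_j\in A_{d(j)}$ with $|f(y_j)|\ge\varepsilon_{d(j)}$. Since $K$ is large, $|f(y_j)|/|y_j|^{k-1}$ grows by a factor at least $R$ at each step. Keep a quarter of these nodes on which $y_j$ and $f(y_j)$ have constant signs. The last term of (2.1) dominates, so they are homogeneous.

Otherwise there is $m<k$ such that $\varepsilon_d/r_d^{m+1/2}$ is nonincreasing and $\varepsilon_d/r_d^{m-1/2}$ is nondecreasing on the marked levels. In particular, $\varepsilon_{d(j)-1}\ge e^{-kw_j}\varepsilon_{d(j)}$. Put $\eta_j=\varepsilon_{d(j)-1}X_j^{-m}$. Take $2n^2$ groups in order of increasing $\eta_j$. By (3.2), we can choose $y_j\in A_{d(j)}$ so that the numbers $\ell_j=f(y_j)/y_j^m$ satisfy $|\ell_i-\ell_j|\ge\max(\eta_i,\eta_j)$. For $i<j$ we also have
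$$|\ell_i-\ell_j|\le \min(\eta_i,\eta_j)\,(X_j/X_i)^{1/2}e^{O(w_i+w_j)}\le\min(\eta_i,\eta_j)\frac{|y_j|}{R|y_i|}.$$
Lemma 2.3 applies on one side of the origin. Both cases contradict the hypothesis.

*Step 4: choice of nodes.* Fix a positive and a negative node in each $A_d$. In each group, choose independently and uniformly one of the $s-1$ marked levels below the top, and let $x_j,x_j'$ be its nodes. Then (a) and (b) hold, and (c) follows from (3.3).

Consider an expression in (d) and a variable $x_l$ occurring in it. With the other variables fixed, at most one level $d$ for $x_l$ makes the logarithm of the expression at most $3kv_d$ in modulus. This follows from the separation of the marked levels. There are $L_1^{O(1)}$ expressions, so for large enough $s$ some choice avoids all these events. Changing sides alters the logarithm by at most $2k\max v_d$, the maximum being over the variables that occur. This proves (d). ■

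## 4. The Upper Bound

We work with the indices supplied by Proposition 3.1. A set of indices *succeeds* if its positive nodes or its negative nodes contain $n$ homogeneous nodes.

Let $a_0=\min\mathcal M$. For $a_0\le p<k$ and $i<j$, put
$$h_p(i,j)=\max\{d_m(i,j)x_j^m:\ m\in\mathcal M,\ m\le p\}\ \ge\ Re_j .$$
By thinning, we may assume that the maximum is attained at an exponent $m(p)$ independent of $i,j$. We may also assume that, for each $p$, the inequality

$$\text{(4.1)}_p\qquad h_p(j,l)(x_j/x_l)^p\ge e_j$$

holds for all $j<l$ or for none. Call $p$ *free* if $m(p)=p$, and *bound* otherwise. If $p$ is bound, then $m(p)=m(p-1)$ and $h_p=h_{p-1}$.

For $i<j<l$ and $p>a_0$, consider the condition

$$\text{(4.2)}_p\qquad h_p(j,l)(x_j/x_l)^p>h_{p-1}(i,j).$$

Its right side is nondecreasing in $p$, and its left side is nonincreasing. For the latter assertion we need only check that $d_px_jx_l^{p-1}\le h_{p-1}(j,l)$ when $p\in\mathcal M$, where $d_p=d_p(j,l)$. If $p-1\in\mathcal M$, this is (c). Otherwise (b) and (c) give
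$$d_px_j\le\frac kR\Big(\frac{d_px_j}{R}+\frac{e_l}{x_l^{p-1}}\Big),$$
whence $d_px_jx_l^{p-1}\le e_l\le h_{p-1}(j,l)$.

Define the *color* of $(i,j,l)$ to be the largest $p$ satisfying $(4.2)_p$, or $a_0$ if there is none. Then $(4.2)_p$ says exactly that the color is at least $p$. The color is nondecreasing in $i$, by the monotonicity in (b). If any triple has color at least $p>a_0$, then $(4.1)_p$ holds.

A set of colors is *good* if it is a singleton, or a pair $\{p,p+1\}$ with $m(p)$ and $m(p+1)$ of opposite parity.

**Lemma 4.1.** *For any $k+1$ indices, renumbered $0,\dots,k$,*
$$\text{(4.3)}\qquad |f[x_0,\dots,x_k]|\asymp\max_pG_p,\qquad G_p:=\frac{h_p(p,p+1)}{x_{p+1}^p\,x_{p+1}\cdots x_k}.$$
*A set of $n$ indices succeeds if the colors of its consecutive triples lie in a good set.*

**Proof.** Write $f$ as $P_0$, plus the steps $P_{p+1}-P_p$, plus errors of size at most $e_i$. The errors contribute $O(N_i)$, where $N_i=e_i/(x_i^{\,i}x_{i+1}\cdots x_k)$. By Lemma 2.1, the power $x^m$ in step $p$ contributes $O(T_{p,m})$, where
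$$T_{p,m}=d_m(p,p+1)\,x_*^{m-p}/(x_{p+1}\cdots x_k).$$
We have three comparisons.

- If $m>p$, then $T_{p,m}\le(k/R)T_{p,p}$, by (c).
- If $m\le p$ and $m\notin\mathcal M$, then $T_{p,m}\le N_p+N_{p+1}$, by (b).
- If $m\in\mathcal M$, then $RN_i\le T_{i,m}$ for $i\le m$, and $RN_i\le T_{i-1,m}$ for $i>m$, by (b).

So the largest of all these quantities is a $T_{p,m}$ with $m\in\mathcal M$ and $m\le p$. By (d), all the others are $O(1/R)$ times it. This proves (4.3). It also shows that the sign is $(-1)^{k-1-p}$ times the sign of the increments of $a_{j,m(p)}$, where $p$ maximizes $G_p$.

The same argument applies to $f(-x)$ at the nodes $|x_j'|$. By (d) the same term dominates, and its sign is multiplied by $(-1)^{m(p)}$. Hence the members of a good set give equal signs on one of the two sides.

Finally, $G_p>G_{p-1}$ means that $(p-1,p,p+1)$ has color at least $p$. If the colors of consecutive triples lie in an interval, the maximizing $p$ therefore lies in that interval. ■

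**Lemma 4.2.** *Suppose all triples of $J$ have colors in $[a,b]$, where $a<b$ and $a$ is free. Put $b'=b-2$ if $\{b-1,b\}$ is good, and $b'=b-1$ otherwise. Let $L\ge n$ and $|J|\ge L^{Cn}$. Then either $J$ succeeds, or it contains $L$ indices all of whose triples have colors in $[a',b']$, for some free $a'\ge a+2$.*

**Proof.** Let $q=a+1$ if $a+1$ is free, and $q=a$ otherwise. The sets $[a,q]$ and $(b',b]$ are good. Put $L'=L^{C}$ and $\delta=1/(2L'^3)$. Starting with $J'=J$, make either of the following moves whenever it is possible with $|A|\ge\delta|J'|$.

1. Find $i<A<l$ in $J'$ such that $(i,j,l)$ has color greater than $b'$ for every $j\in A$. Record $l$ and replace $J'$ by $A$.
2. Find $i<j<A$ in $J'$ such that $(i,j,l)$ has color at most $q$ for every $l\in A$. Record $j$ and replace $J'$ by $A$.

Since color is nondecreasing in the first index, triples recorded by the first move have colors in $(b',b]$. For the same reason, those recorded by the second have colors in $[a,q]$. Thus $J$ succeeds if $2n$ moves are made.

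If the process stops earlier, at most $\delta|J'|^3$ triples of $J'$ have colors outside $(q,b']$. A random subset of size $L'$ then contains no such triple with positive probability. Pass to such a subset.

Let $a'$ be the first free position after $q$, or $k$ if there is none. Then $a'\ge a+2$, and we are done if $a'=q+1$. Otherwise let $i_0$ be the first index. Condition $(4.2)_{q+1}$ for $(i_0,i,j)$ gives $d_q(i,j)>Rd_q(i_0,i)$. So $d_q(i,j)$ and $d_q(i_0,j)$ are within a factor $2$. By (d), for $q<p\le a'$ the truth of $(4.2)_p$ depends only on $j$ and $l$. Thin so that it is constant for each such $p$. Then either all colors are equal, and $J$ succeeds, or all are at least $a'$. ■

**Lemma 4.3.** *Suppose that $p$ is bound, $(4.1)_p$ holds, and all colors in $J$ are at most $p$. If $\log|J|\ge Cn^2\log n$, then $J$ succeeds.*

**Proof.** By Lemma 4.2 we may pass to $n^{Cn}$ indices with all colors less than $p$. By Lemma 2.2(i), their numbers $\log x_j$ contain an expanding sequence of length $n$ or a contracting sequence of length $n^C$.

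In the expanding case, $(4.1)_p$ and $h_p=h_{p-1}$ give
$$h_{p-1}(j,l)(x_j/x_l)^{p-1}\ge e_jx_l/x_j .$$
If $p-1>a_0$, then (c) gives $h_{p-2}(i,j)\le2e_j(x_j/x_i)^{p-2}$, which is smaller. So every color is $p-1$, and $J$ succeeds.

In the contracting case, put $g(i,j)=h_p(i,j)/x_j^p$. The failure of $(4.2)_p$ says that $g(i,j)\ge g(j,l)$. Let $j_*$ be the next to last index. By $(4.1)_p$, we have $g(i,j)\ge e_{j_*}/x_{j_*}^p$ for $i<j<j_*$. Subtract $P_{j_*}$, and scale so that $x_{j_*}=e_{j_*}=1$. On the earlier nodes, (a) gives $|f|\le1$, and (4.3) gives $|f[\sigma]|\max\sigma\gtrsim1$. Lemma 2.4 applies. ■

**Proposition 4.4.** *Let $t\ge1$. Suppose all colors in $J$ lie in $[a,b]$, where $a$ is free and $b-a<4t$. If $\log|J|\ge Cn^t\log n$, then $J$ succeeds.*

**Proof.** We use induction on $t$. We may assume that $a<b$ and that color $b$ occurs, so $(4.1)_p$ holds for $a<p\le b$. Each use of Lemma 4.2 multiplies the required value of $\log|J|$ by $Cn$.

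If $t=1$, one use leaves at most one color, and Lemma 4.1 applies.

Let $t\ge2$. If $\{b-1,b\}$ is good, one use removes four colors, and induction applies. If $b$ is bound, apply Lemma 4.3. In the remaining case, $b$ is free, $b-1$ is bound, and $m(b-1)\equiv b\pmod2$. If $t\ge3$, use Lemma 4.2 once and then Lemma 4.3 with $p=b-1$.

If $t=2$, two uses of Lemma 4.2 leave colors in $[a'',b-2]$, with $a''\ge b-3$ free. We need only consider $a''=b-3$. Then $m(b-1)$ is $b-3$ or $b-2$, and parity forces $m(b-1)=b-2$. Hence $b-2$ is free and $\{b-3,b-2\}$ is good. ■

There are at most $k-1$ colors, and $k-1\le4\lfloor(k+2)/4\rfloor$. Propositions 3.1 and 4.4, with $\log L=Cn^t\log n$, prove the upper bound in Theorem 1.1.

## 5. The Lower Bound

If $2n$ nodes are homogeneous of order $k+1$, their consecutive $k$-th divided differences are monotone. Hence $\mathrm{ES}_{k+1}(2n)\ge \mathrm{ES}_k(n)$. The bound $\mathrm{ES}_3(2n+1)>2^{2^{n-1}}$ of [7] settles $k=3,4,5$, and it remains to treat even $k\ge6$.

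Put $\mu=2t$, so that $4\le\mu<k-1$. Put $\beta=1$ if $k=4t-2$, and $\beta=n$ if $k=4t$. The next result completes the proof of Theorem 1.1.

**Theorem 5.1.** *For even $k\ge6$ there are data on $2^{(\beta+1)^{n^t}}$ nodes whose homogeneous subsets have at most $C_kn$ elements.*

### Labels

Let $W_0$ be the word $1,2,\dots,\beta$. If $W_s=\ell_1\ell_2\cdots\ell_q$, let $U_0$ be empty and define
$$U_i=U_{i-1}\,(i,\ell_1)\,U_{i-1}\cdots(i,\ell_q)\,U_{i-1},\qquad W_{s+1}=U_n .$$
The word $W_t$ has $M$ letters, where $M+1=(\beta+1)^{n^t}$, and each letter is a $(t+1)$-tuple. We use the letters, in order, to label the *gaps* $e=0,\dots,M-1$ between the *levels* $0,\dots,M$. Gap $e$ separates levels $e$ and $e+1$. Prefixes of labels are compared lexicographically. Induction on $s$ shows:

(5.1) If two gaps have the same $t$-prefix, and no gap between them has a larger one, then the later gap has the larger last entry.

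An *$l$-pattern* consists of a gap $e_*$ and $k$ levels on each side of it, subject to two conditions on the gaps between the extreme levels. None has a larger $l$-prefix than $e_*$. Also, those on one side of $e_*$, called the *quiet* side, all have smaller $l$-prefixes.

**Lemma 5.2.** *Every set of $C_kn$ levels contains an $l$-pattern for some $l\le t$.*

**Proof.** Let $z_s$ be the largest size of a set of levels of $W_s$ with no $l$-pattern for $l\le s$. Then $z_0\le n+1$. Consider a set without patterns in $U_i$. If a copy of $U_{i-1}$ contains $k$ of its levels, fewer than $2k$ lie outside that copy. Otherwise it has at most $kz_s$ levels, since an $l$-pattern among the copies that it meets gives an $(l+1)$-pattern. Thus $z_{s+1}\le kz_s+2kn$. ■

Append an entry $1$ to every label. List all nonempty prefixes lexicographically, each before its extensions. Let $\kappa_l(e)=\Lambda^j$, where $j$ is the place of the $l$-prefix of $e$ in this list and $\Lambda=\Lambda(k,n)$ is large. Set
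$$u_0=0,\qquad u_{e+1}=u_e+\kappa_{t+2}(e),\qquad r_d=T^{u_d}.$$
From now on, asymptotic notation refers to $T\to\infty$ with everything else fixed.

### The data

The nodes are the sums $\sum_{d=0}^M\alpha_dr_d$ with $\alpha_d\in\{0,1\}$. Two nodes *split* at the highest level where their digits differ. A *cluster of height $e$* is obtained by fixing the digits above $e$. Its diameter is of order $r_e$, and its distance from the other nodes is of order $r_{e+1}$.

For each gap define $\gamma_m=\gamma_m(e)$, for odd $m$, by
$$\gamma_{2l-1}=\kappa_l\ \ (l<t),\qquad \gamma_{\mu-1}=\kappa_{t+1},\qquad \gamma_{k+1-2l}=\kappa_l\ \ (l\ge1,\ k+1-2l>\mu).$$
For even $m$, put $\gamma_m=0$ if $m<\mu$, and $\gamma_m=\gamma_{m+1}$ otherwise. Let
$$b_m(e)=T^{\gamma_m(e)}\max(r_e^{\mu-m},r_{e+1}^{\mu-m}).$$
Choose signs $s_m=1$ for $m\le\mu+1$, and $s_m=-s_{m-2}$ for odd $m>\mu+1$. For each cluster $V$ of height $e=0,\dots,M-1$, put
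$$q_V(x)=\sum_{m\in\{0,1,3,\dots,k-1\}}s_m\theta_{V,m}\,b_m(e)\,(x-\min V)^m,\qquad f=-\sum_Vq_V\chi_V .$$

We choose the numbers $\theta_{V,m}\in[1,2]$ so that:

(5.2) For every partial sum of the monomial terms of $f$, each divided difference is $\gtrsim$ the largest contribution of a single term, in modulus.

Independent uniform choices achieve this. Indeed, a given sum is smaller than $\epsilon$ times its largest term with probability $O(\epsilon)$, and the number of sums does not depend on $T$.

We record two consequences of the definitions. Both use the fact that $T^{\gamma_m(e)}r_e/r_{e+1}\to0$.

(5.3) When $q_V$ is expanded about any node of $V$, its $m$-th coefficient is $O(b_m(e))$. For odd $m$, this coefficient has order $b_m(e)$ and sign $s_m$.

(5.4) For $j\le2$, every $j$-th divided difference of a term of $q_V\chi_V$ is $O(r_{e+1}^{\mu-j})$. The only exception is the linear term when $V$ contains at least two of the nodes involved. There an extra factor $T^{\kappa_1(e)}$ is needed.

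For (5.3), note that $b_{m'}r_e^{m'-m}=O(b_m)$ for odd $m'>m$, with $o$ in place of $O$ when $m$ is odd. For (5.4), suppose $V$ contains $p+1$ of the nodes, and put $i=\min(m,p)$. Leibniz' formula bounds the term by $O(b_mr_e^{m-i}r_{e+1}^{i-j})$.

### Signs of divided differences

Take a node as origin, and let $V_e$ be its cluster of height $e$. Modulo a polynomial,

$$\text{(5.5)}\qquad f=\sum_eq_{V_e}(1-\chi_{V_e})-\sum_{V\not\ni0}q_V\chi_V .$$

Let $y_0,\dots,y_k$ be other nodes, ordered by modulus. Write $v_i=u_d$ if $y_i$ splits from the origin at level $d$. Put
$$\tau_i^*=(\mu-i)v_i-\sum_{j>i}v_j,\qquad \tau_i=\tau_i^*-\tau_\mu^* .$$
Then $\tau_{i+1}-\tau_i=(\mu-i)(v_{i+1}-v_i)$, so $\tau_i\le0=\tau_\mu=\tau_{\mu+1}$. A contribution to $f[y_0,\dots,y_k]$ of order $T^{\tau_\mu^*+w}$ is said to have *weight* $w$.

Gap $e$ is in *position* $p$, where $0\le p<k$, if $V_e$ contains exactly $y_0,\dots,y_p$. Gaps with no position contribute nothing to the first sum in (5.5). By Lemma 2.1 and (5.3), the power $x^m$ from a gap in position $p$ has weight at most

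$$\text{(5.6)}\qquad\begin{cases}\gamma_m(e)+\tau_{p+1}-(\mu-m)(v_{p+1}-u_{e+1}),& m\le p\le\mu,\\ \gamma_m(e)+\tau_p-(m-\mu)(u_e-v_p),&\mu\le p\le m,\\ \gamma_m(e)-(v_{p+1}-v_p)<0,&\text{otherwise.}\end{cases}$$

In the first two lines, suppose that $m\le p$ is odd and that $y_{p+1},\dots,y_k>0$. Then the weight is exact, and the sign is $(-1)^{k-1-p}s_m$. If the $v_i$ are distinct, the second sum in (5.5) has weight at most $0$, by (5.4) with $j=0$.

**Lemma 5.3.** *Suppose $2k$ nodes lie on one side of the origin and split from it at the levels of an $l$-pattern, where $l\le t$. Then they have $k$-th divided differences of both strict signs.*

**Proof.** Reflection changes the signs of all odd coefficients together, so we may assume that the nodes are positive. By choosing $p+1$ nodes below $e_*$ and $k-p$ above it, we can put $e_*$ in any position $p$. The following quantities are negligible in comparison with $\kappa_l(e_*)$:

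- all the $\kappa$'s of gaps on the quiet side, and hence the total length of those gaps;
- the numbers $\kappa_{l'}(e)$ with $l'<l$, for all gaps $e$ of the pattern.

*The quiet side is above $e_*$.* Put $m=2l-1$, and take $p=m$ or $p=m+1$. By (5.6), the power $x^m$ from $e_*$ has weight $\gamma_m(e_*)$, up to a negligible amount. All terms with exponent $m$ in position $p$ have the same sign.

The only other terms that could compete have exponent $m$ and position $m$, when $p=m+1$. If $l<t$, their weights are at most $\kappa_l(e_*)+\tau_{m+1}\le\kappa_l(e_*)-\kappa_{t+2}(e_*)<0$. If $l=t$, then (5.1) shows that their $\gamma_m$ is at most $\gamma_m(e_*)/\Lambda$. So the sign is $(-1)^{k-1-p}$ for both values of $p$.

*The quiet side is below $e_*$.* If $l=t$ and $\beta=1$, both sides are quiet by (5.1), and the previous case applies. Otherwise $m=k+1-2l$ exceeds $\mu$. For $p=m$, the terms with exponent $m$ in position $p$ dominate, and the sign is $(-1)^{k-1-m}s_m$.

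If $m>\mu+1$, take next $p=m-2$. The power $x^{m-2}$ from $e_*$ has weight nearly $\kappa_{l+1}(e_*)$. Every term with another exponent or position has weight at most $\kappa_l(e_*)$. Since $s_{m-2}=-s_m$, the sign is reversed.

If $m=\mu+1$, take instead $p=\mu$. Let $e$ be the last gap in that position with the same $l$-prefix as $e_*$. Its power $x^{\mu-1}$ has weight nearly $\kappa_{t+1}(e)$. Again every term with another exponent or position has weight at most $\kappa_l(e_*)$. The sign is $(-1)^{k-1-\mu}$, which is again reversed. ■

**Proof of Theorem 5.1.** Say that a set has *rank* at most $i$ if every gap between its extreme splitting levels has first entry at most $i$. Let $H_i$ be the largest size of a homogeneous set of rank at most $i$. Then $H_0\le2$, and every set has rank at most $n$. It suffices to prove

$$\text{(5.7)}\qquad H_i\le\max(H_{i-1}+6,\ C_kn).$$

Let $Y$ be homogeneous of rank at most $i$. The gaps with first entry $i$ cut the range of its splitting levels into *blocks*. They all have the same value $\kappa$ of $\kappa_1$. A *fan* is a subset of $Y$ whose splitting levels lie in one block.

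*Case 1: some fan has at least $2k$ nodes.* Let its block be $[d_1,d_2]$. The fan lies in a cluster $V$ of height $d_2$. Call the subclusters of $V$ of height $d_1-1$ *cells*; these are single nodes if $d_1=0$. Enlarge the fan to a set $Z$ with one node in each cell that meets $Y$. Then $|Z|\le H_{i-1}$. The length $u_{d_2}-u_{d_1}$ and all the $\kappa$'s inside the block are negligible in comparison with $\kappa$.

Suppose that three nodes of $Y\setminus V$ lie on one side of $V$. Take the origin in $Z$, and repeat the second part of the proof of Lemma 5.3 with $l=1$ and $e_*=d_2$. Use nodes of $Z$ below $e_*$. The first divided difference in that proof uses one outside node, and the second uses at most three.

Only the second sum in (5.5) needs a new estimate, since the $v_i$ may now coincide. Clusters inside $V$ contribute at most negligible weight. By (5.4) and Leibniz' formula, clusters outside $V$ contribute weight at most $0$ to the first divided difference, and at most $\kappa$ to the second. Neither sign is affected, which contradicts homogeneity. Thus $|Y\setminus V|\le4$.

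Next take $j=2$ or $3$ nodes of $Y$ in one cell, and $k+1-j$ nodes of $Z$ in other cells. Let $\omega$ be the monic polynomial vanishing at the latter nodes. The linear term of the cell contributes, asymptotically, a fixed multiple of $(1/\omega)^{(j-2)}$ evaluated at the cell. When $j=2$, or when the zeros of $\omega$ lie on one side of the cell, this contribution has size $r_{d_1}^{\mu-k}T^{\kappa}$, up to a negligible exponent. By (5.4), all other contributions are at most $r_{d_1}^{\mu-k}$, again up to a negligible exponent.

If the cell is neither the first nor the last, we obtain both signs with $j=2$ by moving one zero of $\omega$ across it. If it is the first or the last, then $j=2$ and $j=3$ give opposite signs. Hence $|Y\cap V|\le|Z|+2$, and $|Y|\le H_{i-1}+6$.

*Case 2: every fan has fewer than $2k$ nodes.* We claim that a cluster containing at least $2k^2$ nodes of $Y$ contains the first or the last node of $Y$.

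Let $Z$ be its intersection with $Y$, let $d$ be the highest splitting level of $Z$, and take the origin in $Z$. Write $A_j(\phi)$ for the largest modulus of a $j$-th divided difference of $\phi$ on $Z$. If $\phi=(x-\min V)^m\chi_V$, where $V$ meets $Z$ and has height less than $d$, then

$$\text{(5.8)}\qquad A_j(\phi)\lesssim r_d^{\,k-1-j}A_{k-1}(\phi)\qquad(j<k).$$

To see this, note that two $j$-th divided differences differ by $O(r_dA_{j+1})$. So (5.8) holds for any function vanishing at $k-1$ nodes of $Z$. If $\phi$ is not such a function, then $V$ contains $k$ nodes of $Z$, and we apply this remark to $\phi-(x-\min V)^m$. It remains to observe that $A_{k-1}(\phi)\gtrsim r_d^{m-k+1}$. For $m=k-1$, use $k$ nodes in $V$. For $m<k-1$, use $k-1$ nodes in $V$ and one that splits from them at level $d$.

Let $\psi$ be the sum of the terms of $f$ belonging to these clusters $V$, and let $A$ be the largest value of $A_{k-1}$ among those terms. By (5.2), some $k$-subset $\sigma\subset Z$ has $|\psi[\sigma]|\gtrsim A$. By (5.8) and Leibniz' formula,

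$$\text{(5.9)}\qquad \psi[\sigma,w]=-(1+o(1))\,\psi[\sigma]/w\qquad(w\in Y\setminus Z).$$

Since fans are small, some $k$ nodes of $Z$ lie in a cluster of height $e<d$, where gap $e$ has first entry $i$. Let $d'\le e$ be their highest splitting level. The characteristic function of either half at that level has divided difference of order $r_{d'}^{1-k}$ on these nodes. Its coefficient in $f$ has order $r_{d'}^\mu$. Hence
$$A\gtrsim r_e^{\mu-k+1}\ge T^{\kappa_{t+2}(e)}r_d^{\mu-k+1}.$$

On the other hand, $f-\psi$ agrees on $Z$ with the polynomial $-\sum_{e'\ge d}q_{V_{e'}}$. By the definition of $b_m$, it differs from that polynomial at $w$ by $O(T^\kappa r_d^{\mu-k+1}|w|^{k-1})$. So $(f-\psi)[\sigma,w]=o(A/|w|)$. By (5.9), nodes $w$ on opposite sides of $Z$ would give opposite signs. This proves the claim.

Consequently, each maximal cluster that avoids both ends of $Y$ contains fewer than $2k^2$ nodes of $Y$. Here single nodes also count as clusters. Each such maximal cluster consists of all nodes that split from one of the two ends at one level. So the nodes of $Y$ split from one of its ends at no fewer than $(|Y|-2)/(4k^2)$ different levels. Taking that end as origin, Lemmas 5.2 and 5.3 give $|Y|\le C_kn$. This proves (5.7). ■

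## 6. Consequences and Remaining Questions

The lower bounds apply directly to constrained interpolation.

**Corollary 6.1.** *Let $k\ge3$ and $t=\lfloor(k+2)/4\rfloor$. For every large $N$ there are data $f$ on $N$ nodes such that, on any subset of more than $C_k(\log\log N)^{1/t}$ nodes, the constraints of* (1.1) *can be met neither for $f$ nor for $-f$.*

Our upper bound concerns divided differences only. For $k\ge3$, their positivity does not guarantee an interpolant with $s^{(k)}\ge0$; see [11] and Rote's example in [7]. The corresponding question for interpolants was raised in [7] and [6], and we claim no upper bound for it here.

Finally, the two sides of (1.2) still differ by a factor $\log n$ when $k=4,5$ or $k\equiv2,3\pmod4$. For $k=3$, the lower bound is known to be the true order [7].
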